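# Follow the Self-Penalized Leader: Oracle-Efficient Adversarial Policy Optimization in Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online optimization over a class of $N$ stochastic policies when an adversary assigns a loss to each trajectory and the learner sees only the loss of the trajectory it generated. Exponential weights achieves regret $O(\sqrt{C_{\mathsf{cov}}T\log N})$, where $C_{\mathsf{cov}}$ is the coverability of the class, but it enumerates the policies. Known adversarial algorithms that use an offline optimization oracle instead pay for the number of actions, which for sequence models is exponential in the horizon.

We give an oracle-efficient algorithm with regret $O(\sqrt{C_{\mathsf{cov}}T\log N}\,\log T)$, given the ability to sample unlabeled trajectories. It assumes no realizability and has no parameter other than $T$. We also show that, with arbitrary trajectory losses, every learnable class is oracle-efficiently learnable. If any algorithm reaches average regret $\varepsilon$ in $n$ rounds, ours reaches $O(\varepsilon)$ in $\widetilde O(n\log N/\varepsilon)$ rounds. The algorithm resembles Exploratory Preference Optimization (Xie et al., 2024): it penalizes policies for reproducing the learner's own samples.

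## 1 Introduction

Many learning systems alternate between collecting feedback and calling an offline optimizer. In language model post-training, the optimizer fits a policy to weighted responses. Generating a response is cheap, while evaluating it is expensive. The evaluator may drift or react to the learner, and there is little reason to expect a given reward class to describe it.

This motivates *adversarial policy optimization*, in which the learner competes with the best policy in a class $\Pi$ under an arbitrary sequence of losses. Statistically, the size of the response space is not the obstacle. One trajectory carries information about every policy that could have produced it, and exponential weights can exploit this overlap (McMahan and Streeter, 2009; Eldowa et al., 2024). Its running time, however, is linear in $N=|\Pi|$.

Oracle-efficient algorithms avoid enumeration. For contextual bandits with $K$ actions, i.i.d. contexts and adversarial losses, their regret fell from $T^{3/4}$ (Rakhlin and Sridharan, 2016) to $T^{2/3}$ (Syrgkanis et al., 2016), and recently to $\widetilde O(\sqrt{KT\log N})$ (Banihashem and Hajiaghayi, 2026). When an action is a response of $H$ tokens, these bounds are exponential in $H$. They also do not cover environments that respond randomly during an episode.

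A learner restricted to an oracle cannot list the policies to see where they overlap. In other online problems, this restriction is known to cause exponential slowdowns (Hazan and Koren, 2016). Can an offline optimizer exploit overlap between policies when the losses are adversarial?

### 1.1 Contributions

We answer this question with *Follow the Self-Penalized Leader* (FSPL).

- **Near-optimal regret under coverability.** FSPL has regret $O(\sqrt{C_{\mathsf{cov}}T\log N}\log T)$ using $T^2$ oracle calls (Theorem 3.1). It also adapts to an approximate form of coverability that can be exponentially smaller.
- **A guarantee for every learnable class.** Approximate coverability is necessary for learning (Proposition 2.1). Hence, for each class and environment, FSPL needs at most a factor $\widetilde O(\log N/\varepsilon)$ more rounds than a computationally unbounded learner, up to a constant factor in accuracy (Corollary 3.1).
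- **Extensions.** We obtain guarantees under state-action coverability, for general preferences, and without unlabeled samples (Section 3.4).

> *With arbitrary trajectory losses, restricting the learner to an offline optimization oracle costs at most a polynomial factor in sample complexity.*

**Technical highlights.** FSPL resembles Exploratory Preference Optimization (XPO) of Xie et al. (2024). XPO explores by adding the log-likelihood of sampled responses to the objective it minimizes. Under realizability, this term implements optimism. Without realizability, the term needs a different justification.

1. We use a linear penalty and resample it. Its mean is then the same for all policies whose support has been explored, and its fluctuations have the scale of the importance-weighted feedback.
2. The oracle's answer holds at most $\log N$ nats of information about the sampled penalties, so it is insensitive to most of them. It is therefore also insensitive to real feedback of the same scale. A coverability argument bounds how often feedback arrives at an unfamiliar scale.

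**Closest work.** Banihashem and Hajiaghayi (2026) settled the $K$-action case for losses fixed in advance. They perturb policy scores with auxiliary contexts and choose the perturbation scales by convex optimization. Theorem 3.1 has their rate when $C_{\mathsf{cov}}=K$, and we claim no improvement in that case. Our contribution is to remove the dependence on the action space and to cover every learnable class of stochastic policies.

### 1.2 Paper Organization

Section 2 defines the problem and shows that coverage is necessary. Section 3 gives the algorithm, its guarantees and a proof sketch. Section 4 lists open questions. The appendix contains related work and complete proofs.

**Notation.** We write $(x)_+=\max\{x,0\}$ and $L=\log_2(16T)$. Other logarithms are natural, and $\widetilde O$ hides polylogarithmic factors. We assume $N\ge2$.

## 2 Background

### 2.1 Adversarial Policy Optimization

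Let $\mathcal Z$ be a finite set of outcomes. No bound below depends on its size. Each policy $\pi\in\Pi$ induces a distribution

$$
d^\pi(z)=\omega(z)\,\pi(z).
$$

The learner can evaluate the likelihood $\pi(z)\ge0$. The factor $\omega(z)>0$ is unknown and does not depend on $\pi$.

In an episodic decision process, $z$ is a trajectory, $\pi(z)$ is the product of its action probabilities, and $\omega(z)$ is the product of its initial-state and transition probabilities. The dynamics may be stochastic. Contextual bandits are the case $z=(x,a)$.

A *mixture* draws one policy and follows it for the entire episode. Its likelihood is the corresponding average of likelihoods. Each round $t=1,\dots,T$ has three steps.

1. The learner chooses a mixture $\widehat\pi_t$.
2. The adversary, knowing the past and $\widehat\pi_t$, chooses $\ell_t:\mathcal Z\to[0,1]$.
3. The learner observes $z_t\sim d^{\widehat\pi_t}$ and feedback $y_t\in[0,1]$ with conditional mean $\ell_t(z_t)$.

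Write $\ell_t(\pi)=\sum_z d^\pi(z)\ell_t(z)$ and define

$$
\mathrm{Reg}(T)=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(\ell_t(\widehat\pi_t)-\ell_t(\pi)\big).
$$

For losses fixed in advance, this is the expected regret against the best policy. For adaptive losses it is the pseudo-regret. Proposition 3.1 moves the maximum inside the expectation.

### 2.2 Oracle Access

The learner has two tools.

**Optimization oracle.** For a finite multiset $D$ of weighted outcomes $(z,w)$, let

$$
D(\pi)=\sum_{(z,w)\in D}w\,\pi(z).
$$

The oracle returns $\mathsf{Opt}(D)\in\arg\min_{\pi\in\Pi}D(\pi)$, as a deterministic function of $D$. This is offline importance-weighted policy optimization. For contextual bandits, it is cost-sensitive classification.

**Unlabeled samples.** The learner can draw $z\sim d^\pi$ without incurring or observing a loss. For contextual bandits, this is the sampling assumption of Rakhlin and Sridharan (2016). For language models, it means generating a response to an unlabeled prompt. No intermediate state is ever reset.

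### 2.3 The Necessity of Coverage

The trajectory-level coverability coefficient (Xie et al., 2023, 2024) can be written as

$$
C_{\mathsf{cov}}=\sum_z\max_{\pi\in\Pi}d^\pi(z).
$$

We use a version that lets each policy leave some mass uncovered.

**Definition 2.1 (Coverability tail).** For $C>0$, let

$$
\mathsf{Tail}(C)=\min_{\mu\ge0:\ \sum_z\mu(z)\le C}\ \max_{\pi\in\Pi}\ \sum_z\big(d^\pi(z)-\mu(z)\big)_+ .
$$

In particular, $\mathsf{Tail}(C_{\mathsf{cov}})=0$. No algorithm can learn unless the tail is small.

**Proposition 2.1 (Necessity of coverage).** *Fix $\Pi$ and $\omega$. Consider any learner for $n$ rounds. It may know $\omega$, use unlimited computation, and play outside $\Pi$.*

*(a) If its regret is at most $\varepsilon n$ against every adversary, where $\varepsilon\ge1/n$, then $\mathsf{Tail}(9\varepsilon n)\le3\varepsilon$.*

*(b) If its regret is at most $\varepsilon n$ whenever the loss function is the same in all rounds, then $\mathsf{Tail}(n)\le\varepsilon$.*

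The covering measure comes from running the learner with every loss equal to one. If some policy puts substantial mass where this run rarely goes, the adversary can hide a reward there.

## 3 Follow the Self-Penalized Leader

### 3.1 The FSPL Algorithm

Whenever $\widehat\pi_s(z)>0$, let $w_s(z)$ be the unique integer power of two satisfying

$$
\frac{2}{\widehat\pi_s(z)}\le w_s(z)<\frac{4}{\widehat\pi_s(z)}. \tag{1}
$$

Given a set $S$ of past rounds, a *penalty set* $G$ is drawn as follows. Independently for each $s\in S$, draw an unlabeled outcome $z\sim d^{\widehat\pi_s}$. Include $(z,w_s(z))$ in $G$ with probability

$$
\frac1{w_s(z)\widehat\pi_s(z)}\in\Big(\frac14,\frac12\Big].
$$

---

**Algorithm 1: Follow the Self-Penalized Leader**

**Input:** number of rounds $T$. Initialize $D=\varnothing$ and $S=\varnothing$.

For $t=1,\dots,T$:

1. **Optimize with self-penalties.** Draw fresh independent penalty sets $G_1,\dots,G_T$ from $S$. Set $\pi_{t,i}=\mathsf{Opt}(D\cup G_i)$.
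2. **Play.** Let $\widehat\pi_t$ be the uniform mixture of $\pi_{t,1},\dots,\pi_{t,T}$. Observe $(z_t,y_t)$.
3. **Update.** Flip an independent fair coin.
   - On heads, add $\big(z_t,\,2y_t/\widehat\pi_t(z_t)\big)$ to $D$.
   - On tails, add $t$ to $S$.

---

**Relation to XPO.** The historical-sampling version of XPO adds a multiple of $\sum_s\log\pi(\widetilde z_s)$ to its training loss, where the $\widetilde z_s$ come from earlier iterates. Expanding around the policy that generated a sample gives

$$
\log\pi(z)\approx\log\widehat\pi_s(z)-1+\frac{\pi(z)}{\widehat\pi_s(z)}.
$$

The FSPL penalty is an unbiased random rounding of the last term. The expected penalty that round $s$ assigns to $\pi$ is

$$
\sum_{z:\,\widehat\pi_s(z)>0}d^\pi(z)\le1. \tag{2}
$$

Thus the mean favors policies that leave the explored support and is neutral among all others. The fluctuations are large on outcomes that the learner rarely generates, which is where its loss estimates are noisy.

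**On the rounding and the coin.** Rounding makes many past penalties at an outcome have exactly the same weight. The coin ensures that each round makes only one change to the objective.

### 3.2 Theoretical Guarantees

**Theorem 3.1 (Regret of FSPL).** *For every policy class, environment and adversary, Algorithm 1 satisfies, simultaneously for all $C>0$,*

$$
\mathrm{Reg}(T)\le170\,L\sqrt{C\,T\log N}+4T\cdot\mathsf{Tail}(C).
$$

*In particular, $\mathrm{Reg}(T)\le170\,L\sqrt{C_{\mathsf{cov}}T\log N}$.*

The algorithm does not know $C$, $N$, or a covering measure. We can therefore apply the theorem to the measure supplied by Proposition 2.1.

**Corollary 3.1 (Learnability implies oracle-efficient learnability).** *Fix $\Pi$ and $\omega$.*

*(a) If a learner as in Proposition 2.1(a) exists, FSPL has average regret at most $13\varepsilon$ for $T=\widetilde O(n\log N/\varepsilon)$.*

*(b) If a learner as in Proposition 2.1(b) exists, FSPL has average regret at most $5\varepsilon$ against every adversary for $T=\widetilde O(n\log N/\varepsilon^2)$.*

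**Statistical efficiency.** A contextual bandit with $K$ actions has $C_{\mathsf{cov}}\le K$. For $N\ge K$ and large $T$, some such problems force regret $\Omega(\sqrt{KT\log N/\log K})$ (Agarwal et al., 2012). So Theorem 3.1 is optimal up to logarithmic factors in the worst case over classes of a given coverability.

The tail version matters even for policies close to a single base model.

**Example 3.1 (Small changes to every token).** Consider responses of $H$ binary tokens. Suppose every policy's next-token probabilities lie in $[\frac{1-\eta}2,\frac{1+\eta}2]$, where $\eta=b/\sqrt H\le1$ and $b>0$ is fixed. There are $2^H$ responses, and $C_{\mathsf{cov}}$ can be $e^{\Theta(\sqrt H)}$ with $\log N=O(H)$. Nevertheless,

$$
\mathsf{Tail}\Big(e^{2b^2+b\sqrt{2\log T}}\Big)\le1/T.
$$

FSPL therefore has regret $T^{1/2+o(1)}\sqrt{\log N}$, with no further dependence on $H$.

**Computational efficiency.** FSPL makes $T^2$ oracle calls. Each call has at most $T$ examples, all with nonnegative weights. The algorithm draws at most $T^3$ unlabeled outcomes and performs $\mathrm{poly}(T)$ likelihood evaluations and arithmetic operations.

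**Remark 3.1 (Reduction to few actions).** One might sample a short list of actions from a covering distribution and then apply a finite-action algorithm. This requires knowing the covering distribution and being able to select the outcome directly. It also requires an oracle for the induced class of selection rules. Our model provides none of these.

**Remark 3.2 (Limitations).** The oracle is assumed exact. Corollary 3.1 concerns arbitrary losses on trajectories. If the losses have more structure, a class can be learnable despite having a large trajectory-level tail.

### 3.3 Proof Sketch for Theorem 3.1

Let $D_t$ and $S_t$ be the data at the start of round $t$, and let $G$ be a fresh penalty set drawn from $S_t$. Define

$$
\pi_G=\mathsf{Opt}(D_t\cup G),\qquad
\pi_G^z=\mathsf{Opt}\big(D_t\cup G\cup\{(z,w_t(z))\}\big).
$$

We compare the mass at $z$ before and after the extra penalty:

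$$
p_t(z)=\mathbb E_G\,d^{\pi_G}(z),\qquad b_t(z)=\mathbb E_G\,d^{\pi_G^z}(z).
$$

If $\widehat\pi_t(z)=0$, set $b_t(z)=0$. Write $\widehat p_t=d^{\widehat\pi_t}$, and define the *instability* and the *sampling error* by

$$
\delta_t=\sum_z\big(p_t(z)-b_t(z)\big),\qquad
\zeta_t=\sum_z\big(\widehat p_t(z)-p_t(z)\big)_+ .
$$

**Lemma 3.1 (Regret decomposition).** *Algorithm 1 satisfies*

$$
\mathrm{Reg}(T)\le\sum_{t=1}^T\mathbb E\big[\tfrac32\delta_t+\zeta_t\big].
$$

Fix a covering measure $\mu$. Let $n_t(z)$ count the rounds in $S_t$ that assign $z$ the current weight $w_t(z)$. Each of these rounds could have contributed the extra penalty that defines $\pi_G^z$. If that penalty changed the answer substantially, the answer would reveal information about all of these rounds' samples. Up to clipping and lower-order terms, this gives

$$
\delta_t\lesssim\sqrt{\log N\sum_z\frac{\mu(z)}{1+n_t(z)}}.
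$$

Only $O(\log T)$ weights matter at each outcome, and each contributes a harmonic sum over time. The sums under the square root therefore total $O(C\log^2T)$. Cauchy–Schwarz finishes the argument.

### 3.4 Extensions

**Additive losses.** Consider a layered MDP of horizon $H$ in which the learner can evaluate the occupancy probabilities $m^\pi(s)$ and $m^\pi(s,a)$. The oracle now minimizes expected total cost over $\Pi$ for a given cost function. The adversary chooses costs $c_t(s,a)$ whose sum lies in $[0,1]$ on every feasible trajectory. The learner sees its trajectory and this sum only. Let

$$
C_{\mathsf{st}}=\max_h\sum_{(s,a)\text{ in layer }h}\max_{\pi\in\Pi}m^\pi(s,a).
$$

**Corollary 3.2 (State-action coverability).** *In this setting, an algorithm making $T^2$ oracle calls has regret at most $340\,HL\sqrt{C_{\mathsf{st}}T\log N}$.*

**Comparators chosen in hindsight.** Adding implicit exploration (Neu, 2015) strengthens the notion of regret.

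**Proposition 3.1.** *Suppose $N$ and a bound $C\ge C_{\mathsf{cov}}$ are known, and the oracle accepts negative weights. A variant of FSPL with one extra oracle call per round satisfies*

$$
\mathbb E\max_{\pi\in\Pi}\sum_{t=1}^T\big(\ell_t(\widehat\pi_t)-\ell_t(\pi)\big)\le175\,L\sqrt{CT\log N}.
$$

This applies to arbitrary preferences between responses to the same prompt, provided $\mathbb P(z\succ z')+\mathbb P(z'\succ z)=1$. Given a prompt, draw two responses independently from $\widehat\pi_t$, and charge the first a loss of one if the second is preferred. Then $\ell_t(\pi)=\mathbb P(\widehat\pi_t\succ\pi)$ and $\ell_t(\widehat\pi_t)=1/2$. The average $\bar\pi$ of the iterates therefore satisfies

$$
\mathbb E\max_{\pi\in\Pi}\mathbb P(\pi\succ\bar\pi)\le\frac12+175\,L\sqrt{\frac{C\log N}{T}}.
$$

This use of self-play is standard (Dudík et al., 2015; Swamy et al., 2024). The guarantee needs neither realizability nor a Bradley–Terry model.

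**No unlabeled samples.** Real episodes can replace unlabeled samples at polynomial cost.

**Proposition 3.2.** *Suppose the losses are fixed in advance. Let $B_n$ be the bound of Theorem 3.1 at horizon $n$. An oracle-efficient learner that uses no unlabeled samples has average regret at most $(B_n+1)/n$ over $n^4+n^3$ episodes.*

## 4 Discussion

Penalizing a learner's own samples remains an effective way to explore when there is no true reward model. In FSPL, the penalty stabilizes the offline optimizer, and its scale is set by the learner's past policies.

Two questions remain open. First, we do not know whether the factor $1/\varepsilon$ in Corollary 3.1(a) is necessary. In particular, we do not recover the $\chi^2$-capacity bound of Eldowa et al. (2024), which can be smaller than ours. Second, we do not obtain $\sqrt T$ regret without unlabeled samples. Our proof uses fresh penalties, so it does not permit reusing stored trajectories as XPO does.

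## Appendix A. Related Work

**Overlapping policies.** McMahan and Streeter (2009) replaced the number of actions in the Exp4 bound of Auer et al. (2002) by a sum of maximal action probabilities. This is the quantity we call coverability. Papini et al. (2019) and Metelli et al. (2021) studied stochastic policy optimization with the feedback used here, known as *mediator feedback*. Eldowa et al. (2024) proved adversarial bounds in terms of $\chi^2$-capacity. These methods maintain a weight for each policy or optimize a policy-specific index. They do not reduce to the oracle of Section 2.2.

**Oracle-efficient bandits.** Agarwal et al. (2014) attain near-optimal regret when contexts and losses are i.i.d. For adversarial losses, Banihashem et al. (2023) improved the dependence on $K$ at the $T^{2/3}$ rate. Buzaglo and Hazan (2026) reach that rate in $T$ without sampling access. The result of Banihashem and Hajiaghayi (2026) uses only a value oracle and competes with the best policy on the realized contexts. Our oracle returns a policy, and our benchmark averages over contexts.

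**Perturbation methods.** FSPL is a perturbed-leader algorithm (Kalai and Vempala, 2005), and we analyze it through a smoothed potential (Abernethy et al., 2014). Synthetic examples appear in relaxation methods and in smoothed online learning (Haghtalab et al., 2022). Kveton et al. (2019) grow perturbations with the history in stochastic bandits. Splitting mutual information across independent samples is a standard device in generalization bounds (Bu et al., 2020).

**Coverability.** A similar self-sample penalty appears in Xie et al. (2024). Lemma C.3 adapts the potential argument of Xie et al. (2023) to pairs consisting of an outcome and a weight. Definition 2.1 is related to clipped concentrability (Amortila et al., 2024) and approximate rejection sampling (Block and Polyanskiy, 2023).

## Appendix B. Technical Tools

**Lemma B.1 (Monotonicity).** *Fix $F:\Pi\to\mathbb R$ and $z\in\mathcal Z$. For each $v\ge0$, let $\pi_v$ be any minimizer of $F(\pi)+v\pi(z)$. If $0\le v\le w$, then*

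$$
\pi_w(z)\le\pi_v(z)
\quad\text{and}\quad
\min_\pi\{F(\pi)+v\pi(z)\}\ge\min_\pi F(\pi)+v\,\pi_w(z).
$$

**Proof.** Adding the two optimality inequalities gives $(w-v)(\pi_w(z)-\pi_v(z))\le0$, which proves the first claim. For the second, use $F(\pi_v)\ge\min F$ and the first claim. ∎

Write $D_{\mathsf H}^2(q,q')=\sum_\pi(\sqrt{q(\pi)}-\sqrt{q'(\pi)})^2$. Recall that $D_{\mathsf H}$ is a metric and that $D_{\mathsf H}^2\le D_{\mathrm{KL}}$.

**Lemma B.2 (Total influence).** *Let $(X_s)_{s\in S}$ be independent variables in $\mathcal Z\cup\{\bot\}$ with $\mathbb P(X_s=\bot)\ge1/2$. Let $Y$ be a function of them taking at most $N$ values. Let $q_{s,x}$ be the law of $Y$ given $X_s=x$. Then*

$$
\sum_{s\in S}\sum_{z\in\mathcal Z}\mathbb P(X_s=z)\,D_{\mathsf H}^2(q_{s,z},q_{s,\bot})\le2\log N.
$$

**Proof.** Let $q$ be the law of $Y$. The triangle inequality gives

$$
D_{\mathsf H}^2(q_{s,z},q_{s,\bot})\le2D_{\mathsf H}^2(q_{s,z},q)+2D_{\mathsf H}^2(q_{s,\bot},q).
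$$

Since $\mathbb P(X_s\ne\bot)\le\mathbb P(X_s=\bot)$, the inner sum is at most

$$
2\,\mathbb E\,D_{\mathsf H}^2(q_{s,X_s},q)\le2I(X_s;Y).
$$

By independence, $\sum_sI(X_s;Y)\le I((X_s)_{s\in S};Y)\le\log N$. ∎

## Appendix C. Proof of Theorem 3.1

We first prove the regret decomposition. We then clip the outcome distributions, bound the remaining instability, and sum over rounds.

### C.1 Preliminaries

Let $\mathcal F_t$ contain everything up to and including the choices of $\widehat\pi_t$ and $\ell_t$. The coin of round $t$ is independent of $\mathcal F_t$, $z_t$ and $y_t$.

Represent a fresh penalty set $G$ by independent variables $(X_s)_{s\in S_t}$. Here $X_s$ is the outcome contributed by round $s$, or $\bot$ if that round contributes none. By construction, $\mathbb P(X_s=\bot)\ge1/2$, and

$$
\mathbb P(X_s=z)=\frac{\omega(z)}{w_s(z)}\qquad\text{whenever }\widehat\pi_s(z)>0. \tag{3}
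$$

Lemma B.1 implies $0\le b_t(z)\le p_t(z)$. Also, $\sum_zb_t(z)=1-\delta_t$.

### C.2 Regret Decomposition

**Proof of Lemma 3.1.** Define

$$
\Phi_t=\mathbb E_G\min_{\pi\in\Pi}\{D_t(\pi)+G(\pi)\},
$$

where $G$ is drawn from $S_t$. Then $\Phi_1=0$.

On heads, the algorithm adds weight $v=2y_t/\widehat\pi_t(z_t)\le w_t(z_t)$ at $z_t$. By Lemma B.1, the potential increases by at least $v\,\mathbb E_G\pi_G^{z_t}(z_t)$. Averaging over $(z_t,y_t)$ gives $2\sum_z\ell_t(z)b_t(z)$.

On tails, the penalty set gains one independent variable with law (3). By Lemma B.1, the potential increases by at least

$$
\sum_{z:\,\widehat\pi_t(z)>0}\frac{\omega(z)}{w_t(z)}\,w_t(z)\,\mathbb E_G\pi_G^z(z)=1-\delta_t.
$$

Combining the two cases, and using $0\le\ell_t\le1$ and $b_t\le p_t$, we get

$$
\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]
\ge\sum_z\ell_t(z)b_t(z)+\frac{1-\delta_t}2
\ge\ell_t(\widehat\pi_t)+\frac12-\frac32\delta_t-\zeta_t. \tag{4}
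$$

On the other hand, (2) implies

$$
\Phi_{T+1}\le\min_\pi D_{T+1}(\pi)+|S_{T+1}|. \tag{5}
$$

We have $\mathbb E|S_{T+1}|=T/2$. For each fixed $\pi$,

$$
\mathbb E D_{T+1}(\pi)=\mathbb E\sum_t\sum_{z:\,\widehat\pi_t(z)>0}d^\pi(z)\ell_t(z)\le\mathbb E\sum_t\ell_t(\pi).
$$

Sum (4) over $t$ and compare with (5). The two terms $T/2$ cancel, which proves the lemma. ∎

### C.3 Clipping and Sampling Error

Fix $C$, let $\epsilon=\mathsf{Tail}(C)$, and let $\mu$ attain the minimum in Definition 2.1. Set

$$
f_z(\pi)=\min\{d^\pi(z)/\mu(z),1\},
$$

with $f_z=0$ if $\mu(z)=0$. This function is nondecreasing in $\pi(z)$, and

$$
d^\pi(z)=\mu(z)f_z(\pi)+\big(d^\pi(z)-\mu(z)\big)_+. \tag{6}
$$

Let $u_t(z)=\mathbb E_Gf_z(\pi_G)$. Define the set of *regular* outcomes by

$$
\mathcal Z_t=\Big\{z:\ u_t(z)\ge\frac1T,\quad \frac{\mu(z)u_t(z)}2\le\widehat p_t(z)\le2\mu(z)\Big\}.
$$

For $z\in\mathcal Z_t$, both $\mu(z)$ and $\widehat\pi_t(z)$ are positive. For these outcomes, put

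$$
\Delta_t(z)=\mathbb E_G\big[f_z(\pi_G)-f_z(\pi_G^z)\big].
$$

**Lemma C.1.** *For every $t$, we have $\mathbb E\zeta_t\le\epsilon+\sqrt{C/T}$ and*

$$
\mathbb E\delta_t\le2\epsilon+\frac CT+2\sqrt{\frac CT}+\mathbb E\sum_{z\in\mathcal Z_t}\mu(z)\Delta_t(z).
$$

**Proof.** Define

$$
\widehat u_t(z)=\frac1T\sum_{i=1}^Tf_z(\pi_{t,i}),\qquad
E_t=\sum_z\mu(z)\,|\widehat u_t(z)-u_t(z)|.
$$

Given the history before round $t$, the policies $\pi_{t,i}$ are independent copies of $\pi_G$. So $\widehat u_t(z)$ has mean $u_t(z)$ and variance at most $u_t(z)/T$. Since $\sum_z\mu(z)u_t(z)\le1$, Cauchy–Schwarz gives

$$
\mathbb E E_t\le\mathbb E\sum_z\mu(z)\sqrt{u_t(z)/T}\le\sqrt{C/T}.
$$

By (6), $\zeta_t\le E_t+\epsilon$, which proves the first claim.

Equation (6) and $b_t\ge0$ also give

$$
\delta_t\le\epsilon+\sum_{z\in\mathcal Z_t}\mu(z)\Delta_t(z)+\sum_{z\notin\mathcal Z_t}\mu(z)u_t(z).
$$

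We split the last sum according to the condition that fails.

- Outcomes with $u_t<1/T$ contribute at most $C/T$.
- If $\widehat p_t<\mu u_t/2$, then $\widehat u_t<u_t/2$, because $\widehat p_t\ge\mu\widehat u_t$. These outcomes contribute at most $2E_t$.
- If $\widehat p_t>2\mu$, then $\mu u_t\le(\widehat p_t-\mu)_+$. By convexity, these outcomes contribute at most $\epsilon$.

Taking expectations proves the second claim. ∎

### C.4 The Information Bound

For $z\in\mathcal Z_t$, define

$$
S_t(z)=\{s\in S_t:\ \widehat\pi_s(z)>0,\ w_s(z)=w_t(z)\},\qquad n_t(z)=|S_t(z)|,
$$

and let

$$
\Gamma_t=\sum_{z\in\mathcal Z_t}\frac{\mu(z)}{1+n_t(z)}.
$$

**Lemma C.2.** *For every history,*

$$
\sum_{z\in\mathcal Z_t}\mu(z)\Delta_t(z)\le8\Gamma_t+64\sqrt{\Gamma_t\log N}.
$$

**Proof.** Condition on $\mathcal F_t$, so that the only randomness is in $G$. Let $q_{s,x}$ be the law of $\pi_G$ given $X_s=x$, and write $q(f)$ for the mean of $f$ under $q$. For $z\in\mathcal Z_t$ and $s\in S_t(z)$, define

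$$
a_s(z)=q_{s,\bot}(f_z)-q_{s,z}(f_z).
$$

Because $w_s(z)=w_t(z)$, changing $X_s$ from $\bot$ to $z$ adds exactly the pair that defines $\pi_G^z$. By independence of the $X_s$,

$$
a_s(z)=\mathbb E[Y_z\mid X_s=\bot],\qquad\text{where } Y_z=f_z(\pi_G)-f_z(\pi_G^z). \tag{7}
$$

Lemma B.1 shows that $Y_z\in[0,1]$. In particular, $a_s(z)\ge0$.

*Step 1: the total squared influence is small.* By Cauchy–Schwarz and $f_z^2\le f_z$,

$$
a_s(z)^2\le2\big(q_{s,\bot}(f_z)+q_{s,z}(f_z)\big)\,D_{\mathsf H}^2(q_{s,z},q_{s,\bot}).
$$

We have $q_{s,z}(f_z)\le q_{s,\bot}(f_z)\le2u_t(z)$, where the second inequality uses $\mathbb P(X_s=\bot)\ge1/2$. Therefore

$$
a_s(z)^2\le8u_t(z)\,D_{\mathsf H}^2(q_{s,z},q_{s,\bot}).
$$

By (1), (3) and regularity,

$$
\mathbb P(X_s=z)=\frac{\omega(z)}{w_t(z)}\ge\frac{\widehat p_t(z)}4\ge\frac{\mu(z)u_t(z)}8.
$$

These two displays and Lemma B.2 yield

$$
\sum_{z\in\mathcal Z_t}\sum_{s\in S_t(z)}\mu(z)a_s(z)^2\le128\log N. \tag{8}
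$$

*Step 2: a new penalty has the influence of an old one.* Fix $z\in\mathcal Z_t$ with $n=n_t(z)\ge1$. Let $M$ count the indices $s\in S_t(z)$ with $X_s=\bot$. Since $\mathbb EM\ge n/2$, Hoeffding's inequality gives

$$
\mathbb P(M<n/4)\le e^{-n/8}\le\frac8{1+n}.
$$

By (7), $\mathbb E[MY_z]=\sum_{s\in S_t(z)}\mathbb P(X_s=\bot)\,a_s(z)\le\sum_{s\in S_t(z)}a_s(z)$. Splitting on the event $\{M<n/4\}$ gives

$$
\Delta_t(z)=\mathbb EY_z\le\frac8{1+n}+\frac4n\sum_{s\in S_t(z)}a_s(z). \tag{9}
$$

If $n=0$, the same bound holds without the last term.

*Step 3: sum over outcomes.* Multiply (9) by $\mu(z)$ and sum. The first term contributes $8\Gamma_t$. By Cauchy–Schwarz and (8), the second contributes at most

$$
4\sqrt{128\log N}\,\Bigg(\sum_{z\in\mathcal Z_t:\,n_t(z)\ge1}\frac{\mu(z)}{n_t(z)}\Bigg)^{1/2}\le64\sqrt{\Gamma_t\log N},
$$

where we used $1/n\le2/(1+n)$. ∎

### C.5 The Coverability Potential

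**Lemma C.3.** *We have $\mathbb E\sum_{t=1}^T\Gamma_t\le2CL^2$.*

**Proof.** If $z\in\mathcal Z_t$, then $\mu(z)/(2T)\le\widehat p_t(z)\le2\mu(z)$. By (1),

$$
\frac{\omega(z)}{\mu(z)}\le w_t(z)<8T\,\frac{\omega(z)}{\mu(z)}.
$$

This interval does not depend on $t$, and it contains at most $L$ powers of two.

Fix $z$ and one such power $w$. Consider the rounds in which $z\in\mathcal Z_t$, $w_t(z)=w$, and the coin is tails. In the $k$th such round, $n_t(z)\ge k-1$. So the sum of $1/(1+n_t(z))$ over these rounds is at most $1+\log T\le L$. Summing over $w$ and $z$ gives

$$
\sum_t\mathbf 1\{\text{tails in round }t\}\,\Gamma_t\le CL^2.
$$

Each coin is fair and independent of the $\mathcal F_t$-measurable variable $\Gamma_t$. Taking expectations proves the lemma. ∎

### C.6 Completing the Proof

If $CL^2>T$, the theorem follows from $\mathrm{Reg}(T)\le T$. Assume from now on that $CL^2\le T$.

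By Lemma C.3 and Cauchy–Schwarz, $\mathbb E\sum_t\sqrt{\Gamma_t}\le L\sqrt{2CT}$. Lemmas C.1–C.3 then give

$$
\sum_t\mathbb E\delta_t\le2\epsilon T+C+2\sqrt{CT}+16CL^2+91L\sqrt{CT\log N},
$$

$$
\sum_t\mathbb E\zeta_t\le\epsilon T+\sqrt{CT}.
$$

Our assumption implies $C\le\sqrt{CT}$ and $CL^2\le L\sqrt{CT}$. Using also $L\ge4$ and $\log N\ge\log2$, we obtain

$$
\sum_t\mathbb E\big[\tfrac32\delta_t+\zeta_t\big]\le4\epsilon T+170L\sqrt{CT\log N}. \tag{10}
$$

Lemma 3.1 completes the proof. ∎

## Appendix D. Additional Proofs

### D.1 Proofs from Section 2

**Proof of Proposition 2.1.** Run the learner with $\ell_t\equiv1$, and call this the *null run*. Let $\nu(z)$ be the expected number of rounds of the null run with outcome $z$. Then $\sum_z\nu(z)=n$. Fix $\pi\in\Pi$.

(a) Let $A=\{z:d^\pi(z)>9\varepsilon\nu(z)\}$ and $a=d^\pi(A)$. It suffices to show $a\le3\varepsilon$, since then $\mu=9\varepsilon\nu$ witnesses the claim. Assume $a>0$ and set

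$$
\theta=\min\Big\{1,\frac{9\varepsilon}{2a}\Big\}.
$$

Since $\nu(A)\le a/(9\varepsilon)$, we have $\theta\nu(A)\le1/2$.

The adversary uses $\ell_t=1-\theta\mathbf 1_A$ with Bernoulli feedback, up to and including the first round $\sigma$ with $y_\sigma=0$. Afterward it uses $\ell_t\equiv1$. Couple this interaction with the null run so that their outcomes agree through round $\sigma$. A union bound gives

$$
\mathbb P(\sigma\le n)\le\theta\nu(A)\le\tfrac12.
$$

The learner's expected total loss is $n-\mathbb P(\sigma\le n)\ge n-1/2$. The expected total loss of $\pi$ is

$$
n-\theta a\,\mathbb E\min\{\sigma,n\}\le n-\theta an/2.
$$

The regret assumption therefore implies $\theta a\le2\varepsilon+1/n\le3\varepsilon$. Since $\theta a=\min\{a,9\varepsilon/2\}$, we conclude that $a\le3\varepsilon$.

(b) Let $A=\{z:d^\pi(z)>\nu(z)\}$, and use $\ell_t=1-\mathbf 1_A$ in every round. By the same coupling, the learner ever reaches $A$ with probability at most $\nu(A)$. Its expected total loss is thus at least $n-n\nu(A)$. Hence

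$$
\varepsilon\ge d^\pi(A)-\nu(A)=\sum_z\big(d^\pi(z)-\nu(z)\big)_+ .
$$

Take $\mu=\nu$. ∎

### D.2 Proofs from Section 3

**Proof of Corollary 3.1.** In case (a), apply Theorem 3.1 with $C=9\varepsilon n$ to get

$$
\mathrm{Reg}(T)/T\le12\varepsilon+510L\sqrt{\varepsilon n\log N/T}.
$$

In case (b), take $C=n$ to get

$$
\mathrm{Reg}(T)/T\le4\varepsilon+170L\sqrt{n\log N/T}.
$$

At the stated horizons, the last term in each display is at most $\varepsilon$. ∎

**Proof for Example 3.1.** Let $\pi_0$ choose tokens uniformly, and let $r=d^\pi/d^{\pi_0}$. For $k\ge1$, conditioning on one token at a time gives

$$
\mathbb E_{\pi_0}r^k\le\cosh(k\eta)^H\le e^{k^2b^2/2}.
$$

Take $k=2+\sqrt{2\log T}/b$, $C=e^{kb^2}$ and $\mu=Cd^{\pi_0}$. Since $(r-C)_+\le r^k/C^{k-1}$, the uncovered mass is at most $e^{-b^2k(k-2)/2}\le1/T$.

For the claim about $C_{\mathsf{cov}}$, take one policy for each binary string, choosing each token of that string with probability $(1+\eta)/2$. This class has $N=2^H$ and $C_{\mathsf{cov}}=(1+\eta)^H$. ∎

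**Proof of Corollary 3.2.** We use the vertex-and-edge encoding of Maiti et al. (2025). Lancewicki and Mansour (2025) use a related construction.

Discard unreachable states. Let $\mathcal Z$ consist of all states and all state-action pairs, with $\omega\equiv1$ and $d^\pi(z)=m^\pi(z)/(2H)$. This class has coverability at most $C_{\mathsf{st}}$. To sample from $d^\pi$, generate a trajectory and choose uniformly among its $H$ states and $H$ pairs.

Let $m$ be the occupancy measure of $\widehat\pi_t$. Execute the Markov policy $\nu(a\mid s)=m(s,a)/m(s)$, acting uniformly where $m(s)=0$. Induction over layers shows that $\nu$ has occupancy measure $m$. Choose $z_t$ uniformly among the trajectory's states and pairs. If its total cost is $c$, report $y_t=c$ for a pair and $y_t=1-c$ for a state.

Let $Q$ and $V$ be the cost-to-go functions of $\nu$ under $c_t$. Let $W(s)$ be the expected cost incurred before $s$, conditional on $\nu$ visiting $s$. If $m(s)=0$, use the cost of any feasible prefix ending at $s$. Define

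$$
\ell_t(s,a)=W(s)+Q(s,a),\qquad \ell_t(s)=1-W(s)-V(s).
$$

Both $W+Q$ and $W+V$ are averages of costs of feasible trajectories, so $\ell_t\in[0,1]$. By the Markov property, $y_t$ has conditional mean $\ell_t(z_t)$.

Let $J_t$ denote expected total cost. Telescoping along a trajectory of any policy $\pi$ gives

$$
2H\,\ell_t(\pi)=H+\mathbb E_\pi\sum_{h=1}^H\big(Q(s_h,a_h)-V(s_h)\big)=H+J_t(\pi)-J_t(\nu).
$$

Since $J_t(\widehat\pi_t)=J_t(\nu)$, it follows that

$$
J_t(\nu)-J_t(\pi)=2H\big(\ell_t(\widehat\pi_t)-\ell_t(\pi)\big).
$$

Theorem 3.1 allows $\ell_t$ to depend on $\widehat\pi_t$, so it gives the stated bound. ∎

**Proof of Proposition 3.1.** As before, assume $CL^2\le T$. Let $M(z)=\max_\pi\pi(z)$, which the call $\mathsf{Opt}(\{(z,-1)\})$ computes. Put $\mu=\omega M$, which has total mass at most $C$ and leaves no mass uncovered. Let $\gamma=\sqrt{2\log N/(CT)}$, and change the weight added on heads to

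$$
\frac{2y_t}{\widehat\pi_t(z_t)+\gamma M(z_t)}.
$$

This weight is still at most $w_t(z_t)$. Lemmas C.1–C.3 do not depend on the contents of $D_t$, so (10) holds with $\epsilon=0$.

In (4), each term $\ell_t(z)b_t(z)$ is now multiplied by $\widehat p_t(z)/(\widehat p_t(z)+\gamma\mu(z))$. The lower bound decreases by at most

$$
\sum_{z:\,\mu(z)>0}p_t(z)\,\frac{\gamma\mu(z)}{\widehat p_t(z)+\gamma\mu(z)}
\le\gamma C+\sum_z\big(p_t(z)-\widehat p_t(z)\big)_+=\gamma C+\zeta_t .
$$

For a fixed $\pi$, let $\widehat\ell_t(\pi)=D_{t+1}(\pi)-D_t(\pi)$ and

$$
x_t=\mathbf 1\{\text{heads}\}\,\frac{\gamma y_t\pi(z_t)}{\widehat\pi_t(z_t)}.
$$

Since $y_t\pi(z_t)\le M(z_t)$,

$$
\frac\gamma2\widehat\ell_t(\pi)\le\frac{x_t}{1+x_t}\le\log(1+x_t).
$$

Also $\mathbb E[x_t\mid\mathcal F_t]\le\frac\gamma2\ell_t(\pi)$. Hence $\exp\big(\frac\gamma2\sum_t(\widehat\ell_t(\pi)-\ell_t(\pi))\big)$ has expectation at most one. Summing over $\pi$ and applying Jensen's inequality gives

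$$
\mathbb E\max_\pi\Big[D_{T+1}(\pi)-\sum_t\ell_t(\pi)\Big]\le\frac{2\log N}\gamma.
$$

Combine this with the modified (4), with (5), and with (10). The expected regret against the best policy in hindsight is at most

$$
170L\sqrt{CT\log N}+\sqrt{CT}+\gamma CT+\frac{2\log N}\gamma\le175L\sqrt{CT\log N}. \qquad∎
$$

**Proof of Proposition 3.2.** Run FSPL for $n$ rounds, spending $n^2+n^3$ episodes on each round. Use the first $n^2$ episodes to supply that round's unlabeled samples, ignoring their feedback. Play $\widehat\pi_t$ for the remaining $n^3$ episodes, and pass one of them, chosen uniformly, to FSPL.

Because the losses are fixed in advance, this is valid feedback for the average of those $n^3$ loss functions. The total regret is therefore at most $n^3B_n+n\cdot n^2$. Dividing by the number of episodes proves the claim. ∎
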